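# Exact limit laws and efficiency of parametrically guided local quasi-likelihood with censored data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Talamakrouni, El Ghouch and Van Keilegom (2017) estimated a regression function from right censored data by guided local quasi-likelihood, using synthetic responses built from Beran's estimator. Their limit theorem contains an unspecified remainder, whose bound is larger than the bias that the guide is meant to reduce. We determine this remainder. We work at an interior point of a $d$-dimensional design, under conditionally independent censoring and regularity conditions. The response is transformed by a function of bounded variation that vanishes beyond a time at which subjects are still at risk. Our expansion holds whenever both bandwidths tend to zero, their ratio has a limit in $[0,\infty]$, and both windows contain a diverging number of observations. The variance depends on the ratio, and equals that of the doubly robust oracle when Beran's bandwidth is of smaller order. With two derivatives in the covariate we obtain the bias explicitly and, in nondegenerate cases, sharp conditions for oracle behaviour. If the regression window contains $N$ observations, Beran's window needs many more than $\sqrt N$ for the usual tapered kernels, but only a multiple of $\log N$ for a flat kernel. Finally, if the variance function is correctly specified and the transformed response takes at least three values, a one-step correction attains the smallest variance among regular estimators with the same bias. We give conditions under which this variance is strictly below that of the oracle.

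**Keywords and phrases:** Beran's estimator, convolution theorem, local linear smoothing, parametric guide, quasi-likelihood, right censoring, small bandwidth asymptotics, synthetic data.

## 1. Introduction

Quasi-likelihood, due to [25], replaces a full model for the response by a relation between its mean and its variance. Its local polynomial version [8] also dispenses with a parametric form for the regression function. A rough parametric fit remains useful, because its residual may be easier to smooth than the function itself. This idea of a parametric guide goes back to [13] and was brought to local quasi-likelihood by [9].

A right censored response can be replaced by the synthetic response of [14], with the censoring distribution estimated as in [3]. This route was followed by [7] for local linear regression, by [22] for guided regression and by [23] for guided local quasi-likelihood. Let $h$ be the bandwidth of the local fit and $h_0$ that of Beran's estimator. Theorem 3.2 of [23] gives a normal limit with a guide-dependent bias of order $h^2$, up to a remainder $O_p\{(\log n/(nh_0))^{1/2}\}$. It assumes $nh^5=O(1)$ and $nh_0^5=O(\log n)$. The bound on the remainder is then at least of order $(\log n/n)^{2/5}$. It therefore always dominates the bias, and at the optimal bandwidth it dominates the standard deviation too.

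Sharper results exist for related statistics. For global averages weighted by Beran's estimator, [16] gave a linear representation with a scalar covariate. For leave-one-out weights in dimension $d$, [2] proved an error bound of order $n^{-1/2}+h_0^2+|\log h_0|/(nh_0^d)$. That estimating the weights can reduce the variance is known for treatment effects [12, 1, 26] and for stratified Kaplan–Meier weights [17]. Biases of order $1/(nh_0^d)$, caused by the own observation and by nonlinearity, were identified by [5] for kernel-based two-step estimators, including inverse probability weighting with missing data. For censored nonparametric regression, the benchmark is the doubly robust transformation of [18]. With sample splitting, estimators of both the response and the censoring law, and a condition on the product of their errors, [19] showed that smoothing this transformation is asymptotically as good as smoothing its oracle version.

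We obtain three results, all at a fixed interior point and with the truncation of the response used in [23].

First, we find the limit law of the estimator of [23], in any dimension and with ties allowed. Apart from convergence of $h_0/h$ in $[0,\infty]$, the bandwidths need only tend to zero with $nh^d\to\infty$ and $nh_0^d\to\infty$. If $h_0=o(h)$, the variance is that of the doubly robust oracle, although no augmentation or sample splitting is used.

Second, under smoothness and nondegeneracy conditions, we find how small $h_0$ may be before the oracle law is lost. Among kernels that are maximal at the origin there is a dichotomy: the threshold is logarithmic for flat kernels and polynomial for all others. The flat case is related to the exponentially small bias of the Kaplan–Meier estimator [10, 20] and to matching with a diverging number of neighbours [15].

Third, we show that the doubly robust oracle can be improved in the quasi-likelihood model. Using the variance function as a second moment condition is the idea of quadratic estimating functions [6, 11]. With complete data from a natural exponential family it gains nothing, but we show that it does gain under censoring. We derive the efficiency bound and attain it without changing the bias.

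Section 2 defines the estimator and Section 3 states the results. Section 4 evaluates the variances in two models, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model and methodology

Let $Y\in\mathbb R$ be the response, $X\in\mathbb R^d$ the covariate and $C$ a censoring variable, independent of $Y$ given $X$. We observe $n$ independent copies of $(X,Z)$, where $Z=(T,\delta)$, $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$. The conditional distribution functions of $Y$ and $C$ given $X=u$ are $F(\cdot|u)$ and $G(\cdot|u)$, and $\bar F=1-F$, $\bar G=1-G$. For a known function $\phi$ and a known link $g$, put
$$m(u)=E(\phi(Y)|X=u),\qquad \eta(u)=g(m(u)).$$
The target is $\eta(x)$ at a fixed point $x$. The quasi-likelihood model of [23] specifies a function $V$ such that
$$\operatorname{Var}(\phi(Y)|X=u)=V(m(u)).\tag{2.1}$$
We use (2.1) only in Section 3.4. Before that, $V$ is a working variance function.

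### 2.1. Synthetic responses

The variable $Y^*=\delta\phi(T)/\bar G(T^-|X)$ has conditional mean $m(X)$. With $w_j(u)=K_0((X_j-u)/h_0)$, Beran's estimator is
$$1-\hat G(t|u)=\prod_{s\le t}\left(1-\frac{\sum_jw_j(u)1\{T_j=s,\delta_j=0\}}{\sum_jw_j(u)\,[1\{T_j>s\}+1\{T_j=s,\delta_j=0\}]}\right),$$
where $0/0=0$. Failures precede censorings at tied times, as the definition of $\delta$ requires. Without ties this is the usual formula. The synthetic responses are
$$\hat Y_i^*=\delta_i\phi(T_i)\hat W_i,\qquad \hat W_i=1/\{1-\hat G(T_i^-|X_i)\}.\tag{2.2}$$
As in [23], observation $i$ takes part in its own weight.

### 2.2. Guided local quasi-likelihood

Let $Q$ satisfy $\partial Q(\mu,y)/\partial\mu=(y-\mu)/V(\mu)$, let $\tilde\eta$ be a guide, and put $v_i=(X_i-x)/h$. The estimator is $\hat\eta(x)=\hat\beta_0$, where $(\hat\beta_0,\hat\beta_1)$ maximizes
$$\sum_{i=1}^nQ\Big(g^{-1}\big(\beta_0+\beta_1^T(X_i-x)+\tilde\eta(X_i)-\tilde\eta(x)\big),\hat Y_i^*\Big)K(v_i).\tag{2.3}$$
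For $d=1$ and a fitted parametric guide $\tilde\eta=\eta(\cdot,\hat\theta)$, this is the estimator of [23].

## 3. Theoretical properties

Write $N=nh^d$, $N_0=nh_0^d$, $H_j(y|u)=P(T\le y,\delta=j|X=u)$ and $\bar H(y|u)=P(T>y|X=u)$. An omitted covariate value is understood to be $x$, and $g'$ stands for $g'(m(x))$. Let $\mathcal A$ be the class of functions of bounded variation that vanish on $(\tau,\infty)$.

**Assumption 3.1.**

- **A1.** $X$ has a density $f$ that is positive and continuous at $x$.
- **A2.** $\phi\in\mathcal A$ and $\bar H(\tau|x)>0$.
- **A3.** $\sup_{y\le\tau}|H_j(y|u)-H_j(y|x)|\to0$ as $u\to x$, for $j=0,1$.
- **A4.** $K$ and $K_0$ are bounded even probability densities supported in a ball $\{|v|\le R\}$, and $K_0(0)>0$.
- **A5.** $h,h_0\to0$, $N,N_0\to\infty$ and $h_0/h\to c\in[0,\infty]$.
- **A6.** Near $m(x)$, $g$ is twice continuously differentiable with nonzero derivative, and $V$ is positive and continuously differentiable. The criterion (2.3) is concave.

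Bounded variation of $\phi$, boundedness of $K$ and $K_0(0)>0$ are not required in [23], but hold in its examples. Convergence of $h_0/h$ can always be arranged along subsequences. Concavity holds for canonical links; without it, our results apply to a suitable local maximizer.

For $a\in\mathcal A$ and $t\le\tau$, define
$$W(t)=\frac1{\bar G(t^-)},\qquad \Gamma(t)=\int_{s<t}\frac{dH_0(s)}{\bar H(s)\{\bar H(s)+\Delta H_0(s)\}},\qquad q_a(s)=\int_{y>s}a(y)\,dF(y).$$
Here $\Delta$ denotes a jump, and integrals against $d\Gamma$ run over $s<\tau$. Put
$$\xi_a(y,j)=\frac{(1-j)q_a(y)}{\bar H(y)+\Delta H_0(y)}-\int_{s<y}q_a\,d\Gamma,\qquad e_a(y,j)=j\,a(y)W(y)+\xi_a(y,j)-\int a\,dF,$$
where the first term of each expression is zero for $y>\tau$. The function $e_a$ is the influence function of a Kaplan–Meier integral [21]. Given $X=x$, the variable $Y^*+\xi_\phi(Z)$ is the oracle doubly robust transformation of [18]. By Lemma A.2,
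$$\langle a,a'\rangle:=E\{e_a(Z)e_{a'}(Z)|X=x\}=\int aa'W\,dF-\int a\,dF\int a'\,dF-\int q_aq_{a'}\,d\Gamma.\tag{3.1}$$
We set
$$\sigma_*^2=\operatorname{Var}(Y^*|X=x),\qquad\omega^2=\int q_\phi^2\,d\Gamma,\qquad\sigma_A^2=\langle\phi,\phi\rangle=\sigma_*^2-\omega^2 .$$
Thus $\sigma_*^2$ is the variance factor in [23], and $\sigma_A^2$ is that of the doubly robust oracle.

### 3.1. The model with an arbitrary guide

The guide may depend on the data in any way. Suppose that $\psi=\eta-\tilde\eta$ is twice continuously differentiable on $\{|u-x|\le Rh\}$, and put
$$B_n=\int K(v)\{\psi(x+hv)-\psi(x)\}\,dv,\qquad\varepsilon_n=h^2\sup_{|u-x|\le Rh}\|\nabla^2\psi(u)\|.$$
The bias of a synthetic response is $D_n(u)=E(\hat Y_1^*|X_1=u)-m(u)$. Define
$$\bar D_n=\int K(v)D_n(x+hv)\,dv,\qquad d_n=\int K(v)|D_n(x+hv)|\,dv.$$
For a function $k$ on $\mathbb R^d$, let $k^{[c]}(v)=\int k(v+cw)K_0(w)\,dw$ if $c<\infty$, and $k^{[\infty]}=0$.

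**Theorem 3.1.** *Suppose that Assumption 3.1 holds and $\varepsilon_n\to0$ in probability. Then $d_n\to0$ and*
$$\hat\eta(x)-\eta(x)=B_n+g'\bar D_n+N^{-1/2}\zeta_n+o_p(1)(\varepsilon_n+d_n),$$
*where $\zeta_n\xrightarrow{d}\mathcal N(0,g'^2\mathcal V_c/f(x))$ and*
$$\mathcal V_c=\sigma_A^2\int K^2+\omega^2\int\big(K-K^{[c]}\big)^2 .$$

**Remark 3.1.** We have $\mathcal V_\infty=\sigma_*^2\int K^2$ and $\mathcal V_0=\sigma_A^2\int K^2$. If $\omega>0$, then $\mathcal V_c>\mathcal V_0$ for every $c>0$, because the Fourier transform of $K-K^{[c]}$ is nonzero at small nonzero frequencies. The choice $h_0\gg h$ suggested in Remark 3.1 of [23] therefore loses efficiency.

### 3.2. The model with an estimated parametric guide

Two derivatives are enough to make $D_n$ explicit.

**Assumption 3.2.** Near $x$, the density $f$ is continuously differentiable, and $u\mapsto H_j(\cdot|u)$, $j=0,1$, is twice continuously differentiable for the supremum norm on $(-\infty,\tau]$.

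At interior points this follows from conditions A1 and A3 of [23]. With $\bar\xi(u)=E(\xi_\phi(Z)|X=u)$, define
$$b_1=\int K_0(w)\Big\{\tfrac12w^T\nabla^2\bar\xi(x)w+\frac{w^T\nabla f(x)\;w^T\nabla\bar\xi(x)}{f(x)}\Big\}dw,$$
$$b_2=\frac1{f(x)}\int q_\phi\,d\Gamma,\qquad\kappa=K_0(0)-\int K_0^2 .$$
We call $K_0$ *flat* if its only values are $0$ and $K_0(0)$. In that case
$$\Lambda_n=N_0f(x)\bar H(\tau|x)/K_0(0)$$
is, to first order, the expected number of subjects in Beran's window who are at risk after $\tau$. Our lower bound for flat kernels uses the following condition.

**(T)** $\phi$ does not change sign, $\bar H$ is continuous at $\tau$, and $\int_{(\tau-\epsilon,\tau)}|q_\phi|\,dH_0>0$ for every $\epsilon>0$.

It holds, for instance, if $\phi(y)=y1\{0\le y\le\tau\}$ with $\tau>0$, and $Y$ and $C$ have positive conditional densities near $\tau$.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, uniformly in $|u-x|\le Rh$,*
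$$D_n(u)=b_1h_0^2+o(h_0^2)-A_n(u),$$
*where $A_n$ has the following properties.*

1. *$A_n(u)=\{\kappa b_2+o(1)\}/N_0$.*
2. *If $K_0$ is flat, then $|A_n(u)|\le\exp\{-(1+o(1))\Lambda_n\}$. If (T) also holds, then $A_n(u)$ has the sign of $\phi$ and $|A_n(u)|=\exp\{-(1+o(1))\Lambda_n\}$.*

**Assumption 3.3.** The guide is $\eta(\cdot,\hat\theta)$, and $\hat\theta\to\theta_*$ in probability. The Hessians in $u$ of $\eta(u)$ and $\eta(u,\theta)$ exist and are continuous near $x$ and $(x,\theta_*)$, respectively.

No rate is required of $\hat\theta$. Let
$$B(x,\theta_*)=\frac{h^2}2\int K(v)\,v^T\{\nabla^2\eta(x)-\nabla^2\eta(x,\theta_*)\}v\,dv.$$
The next result replaces Theorem 3.2 of [23].

**Theorem 3.2.** *Under Assumptions 3.1–3.3, with $\zeta_n$ as in Theorem 3.1,*
$$\hat\eta(x)-\eta(x)=B(x,\theta_*)+g'\Big(b_1h_0^2-\frac{\kappa b_2}{nh_0^d}\Big)+\frac{\zeta_n}{(nh^d)^{1/2}}+o_p\Big(h^2+h_0^2+\frac1{nh_0^d}\Big).$$

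**Remark 3.2.** The remainder in [23] cannot simply be deleted. Take $h\asymp n^{-1/(d+4)}$, and suppose that $\omega$, $b_1$ and $\kappa b_2$ are nonzero. If $c>0$, the term $b_1h_0^2$ is not negligible. If $c=0$, the variance factor is $\sigma_A^2<\sigma_*^2$. So no $h_0$ allowed by A5 yields bias $B(x,\theta_*)$ together with variance factor $\sigma_*^2$.

### 3.3. The kernel and bandwidth of Beran's estimator

We say that $\hat\eta(x)$ has the *oracle law* if
$$N^{1/2}\{\hat\eta(x)-\eta(x)-B(x,\theta_*)\}\xrightarrow{d}\mathcal N\Big(0,\frac{g'^2\sigma_A^2}{f(x)}\int K^2\Big).\tag{3.2}$$

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.3 hold, $N(h^4+h_0^4)=O(1)$ and $\omega>0$. Then (3.2) requires $c=0$. Moreover:*

1. *If $\kappa b_2\ne0$, then (3.2) holds if and only if $c=0$ and $N_0/\sqrt N\to\infty$.*
2. *If $K_0$ is flat, then (3.2) holds when $c=0$ and $\liminf\Lambda_n/\log N>1/2$.*
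3. *If $K_0$ is flat, (T) holds and $\limsup\Lambda_n/\log N<1/2$, then $N^{1/2}|\hat\eta(x)-\eta(x)|\to\infty$ in probability.*

If $\phi$ has constant sign, then $\omega>0$ implies $b_2\neq0$. Also, $\kappa=\int K_0\{K_0(0)-K_0\}$ is positive for every kernel that is maximal at the origin and not almost everywhere equal to a flat one. This is the dichotomy announced in the introduction.

For example, let $d=1$ and $h\asymp n^{-1/5}$. The Epanechnikov kernel gives the oracle law exactly when $n^{-3/5}\ll h_0\ll n^{-1/5}$. For the uniform kernel on $[-1,1]$, under (T), the lower threshold drops to $\log n/\{5nf(x)\bar H(\tau|x)\}$.

**Remark 3.3.** A flat kernel with $h_0^d=(\log n)^2/n$ gives (3.2) whenever $N/(\log n)^2\to\infty$ and $Nh^4=O(1)$. This choice involves no unknown quantity.

It also permits large $h$ when the guide is correct. Suppose that $\eta=\eta(\cdot,\theta_*)$ near $x$, that $\hat\theta-\theta_*=O_p(n^{-1/2})$, and that $\nabla^2\eta(u,\theta)$ is Lipschitz in $\theta$, uniformly in $u$. Then $\varepsilon_n=O_p(h^2n^{-1/2})$, and $N^{1/2}h_0^2\to0$ if $d\le3$. For such $d$, Theorem 3.1 and Proposition 3.1 give (3.2), with zero bias, however slowly $h$ tends to zero. The rate is then arbitrarily close to $n^{-1/2}$.

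### 3.4. Extension to an efficient estimator

**Assumption 3.4.** Relation (2.1) holds near $x$. Given $X=x$, the law of $\phi(Y)$ is not concentrated on two points.

Put $U(\mu)=\mu^2+V(\mu)$ and $\chi=\phi^2-U'(m(x))\phi$, and define
$$\gamma=\frac{\langle\phi,\chi\rangle}{\langle\chi,\chi\rangle},\qquad\sigma_V^2=\sigma_A^2-\frac{\langle\phi,\chi\rangle^2}{\langle\chi,\chi\rangle}.$$
Let $\hat m(u)=g^{-1}\{\hat\beta_0+\hat\beta_1^T(u-x)+\tilde\eta(u)-\tilde\eta(x)\}$ be the local fit, and put $\hat U'=U'(\hat m(x))$ and $\hat\chi=\phi^2-\hat U'\phi$.

The right side of (3.1) is a function of $(H_0,H_1)$, through the product-limit formula for $W$ and the relation $dF=W\,dH_1$. Let $\hat\gamma$ be obtained from $\gamma$ by replacing $\chi$ with $\hat\chi$, and $H_0,H_1$ with their Nadaraya–Watson estimators with weights $K(v_i)$. The corrected estimator is
$$\check\eta(x)=\hat\eta(x)-g'(\hat m(x))\,\hat\gamma\,\frac{\sum_iK(v_i)\{\delta_i\hat\chi(T_i)\hat W_i-U(\hat m(X_i))+\hat U'\hat m(X_i)\}}{\sum_iK(v_i)}.\tag{3.3}$$

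To express optimality, let $k$ be a smooth function with compact support. The Appendix constructs laws $P_{n,k}$ that have the same $f$ and $G$, satisfy (2.1) near $x$, and have regression function $\eta(u)+N^{-1/2}k((u-x)/h)$. This perturbation adds $N^{-1/2}\int Kk$ to $\eta(x)+B_n$. We call an estimator $\bar\eta$ *regular* if
$$N^{1/2}\{\bar\eta-\eta(x)-B(x,\theta_*)\}-\int Kk$$
has a limit law under $P_{n,k}$ that does not depend on $k$. In other words, $\bar\eta$ keeps the bias of the guided smoother under local perturbations.

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.4 hold, $Nh^4=O(1)$ and $c=0$. Suppose also that either $N_0/\sqrt N\to\infty$, or $K_0$ is flat and $\liminf\Lambda_n/\log N>1/2$. Then*
$$N^{1/2}\{\check\eta(x)-\eta(x)-B(x,\theta_*)\}\xrightarrow{d}\mathcal N\Big(0,\frac{g'^2\sigma_V^2}{f(x)}\int K^2\Big).$$
*The estimator $\check\eta(x)$ is regular. The limit law of every regular estimator is the convolution of this normal law with another probability law.*

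Always $\sigma_V^2\le\sigma_A^2$. In a natural exponential family the third central moment equals $VV'$, and without censoring this gives $\sigma_V^2=\sigma_A^2$. Censoring changes the conclusion.

**Proposition 3.2.** *Suppose that Assumptions 3.1 and 3.4 hold and $\phi$ is nondecreasing. Given $X=x$, suppose that $\phi(Y)$ has third central moment $V(m(x))V'(m(x))$. Suppose also that $G$ gives positive mass to the set of $s$ for which $\phi(Y)$ is nondegenerate both given $Y\le s$ and given $Y>s$. Then $\sigma_V^2<\sigma_A^2$.*

## 4. Examples

We compute the asymptotic variance factors in two models, using (3.1) and (A.4). No simulation is involved.

### 4.1. Binomial model

Let $Y$ be binomial with three trials and success probability $p(X)$, where $p(x)=1/2$. Let $C$ equal $1$ or $3$ with equal probabilities. Take $\tau=2$ and $\phi(y)=y-3$ on $\{0,1,2,3\}$. Then $\sigma_A^2=27/32$, $\omega^2=9/32$, $\langle\phi,\chi\rangle=3/16$ and $\langle\chi,\chi\rangle=9/8$.

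### 4.2. Exponential model

As in Section 4.2 of [23], let $Y$ and $C$ be conditionally exponential, the rate of $C$ being half that of $Y$. Scale $Y$ to have mean one at $x$. Take $\phi(y)=y1\{0\le y\le\tau\}$ with the corresponding variance function, and let $\tau\to\infty$ in the constants.

In the limit $\chi(y)=y^2-4y$. Given $Y>s$, the variances of $Y$ and $\chi(Y)$ are $1$ and $4+4s^2$, and their covariance is $2s$. Hence $\sigma_A^2=2$, $\langle\phi,\chi\rangle=4$ and $\langle\chi,\chi\rangle=40$, while $\sigma_*^2=15$.

**Table 1.** *Asymptotic variance factors. The column $c=1$ gives $\mathcal V_1/\int K^2$ for $d=1$ and Epanechnikov kernels. The last column is the inverse Fisher information for the mean when the family is fully known.*

| Model | $\sigma_*^2$, as in [23] | $c=1$ | $\sigma_A^2$, oracle and $c=0$ | $\sigma_V^2$, corrected | Known family |
|---|---|---|---|---|---|
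| Binomial | 1.125 | 0.864 | 0.844 | 0.813 | 0.800 |
| Exponential, $\tau\to\infty$ | 15 | 2.92 | 2 | 1.6 | 1.5 |

## 5. Conclusions

Under our assumptions, the bias reduction due to a guide survives censoring at the optimal bandwidth, provided that Beran's bandwidth is of smaller order than the regression bandwidth and exceeds the threshold of Theorem 3.3. The estimator then matches the doubly robust oracle, and the correction (3.3) reaches the efficiency bound of the quasi-likelihood model.

The results are pointwise and concern the additive guide, deterministic bandwidths and a fixed truncation time. The critical case $\Lambda_n/\log N\to1/2$ is not decided. The efficiency bound compares estimators with a given smoothing bias and is not a minimax bound for the mean squared error. Unlike $\hat\eta$, the corrected estimator needs a correctly specified variance function.

## Appendix: Proofs

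Nothing changes if every observation with $T>\tau$ is recorded as the single point $\infty=(+\infty,1)$. So let $Z$ take values in $((-\infty,\tau]\times\{0,1\})\cup\{\infty\}$, and let $H_u$ be its law given $X=u$. The unit mass at $z$ is $\iota_z$. We write $\lesssim$ for inequality up to a constant.

For a finite signed measure $\mu$ on this space, let $\mu_0$ be its part on $\{\delta=0\}$, let $\bar\mu(s)$ be the mass of the times greater than $s$, and put $\mu^r(s)=\bar\mu(s)+r\mu_0\{s\}$. In particular, $H^r=\bar H+r\Delta H_0$. Let $|\mu|$ be the total variation norm, and let $\|\mu\|=\sup|\mu(I\times\{j\})|$, over intervals $I$ and $j=0,1$.

Let $\|a\|_{BV}$ be the supremum norm of $a$ plus its total variation in time. Splitting $a$ into monotone parts and integrating over their level sets gives
$$\Big|\int a\,d\mu\Big|\lesssim\|a\|_{BV}\|\mu\|.\tag{A.1}$$

For $t\le\tau$ and a positive measure $\nu$ with $\nu\{\infty\}>0$, put $\Psi(\nu)=1+|\nu|+1/\nu\{\infty\}$ and define the product integral
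$$\Phi_t(\nu)=\prod_{s<t}\Big(1+\frac{\nu_0(ds)}{\bar\nu(s)}\Big)=e^{L_t(\nu)},\qquad L_t(\nu)=\int_0^1\!\!\int_{s<t}\frac{\nu_0(ds)}{\nu^r(s)}\,dr.$$
It is invariant under rescaling of $\nu$. Replacing $\nu_0$ by the whole time marginal of $\nu$ shows that $1\le\Phi_t(\nu)\le|\nu|/\nu\{\infty\}$. Since $dH_0=\bar F\,dG$ and $\bar H=\bar F\bar G$, we have $\Phi_t(H_u)=1/\bar G(t^-|u)$. For $T_i\le\tau$,
$$\hat W_i=\Phi_{T_i}\Big(K_0(0)\iota_\infty+\sum_{j\ne i}w_j(X_i)\iota_{Z_j}\Big).\tag{A.2}$$
Let $\Phi_t^{(l)}(\nu)[\mu]$ be the $l$th derivative of $\lambda\mapsto\Phi_t(\nu+\lambda\mu)$ at zero.

**Lemma A.1.** *There is a constant $p_0$ such that, for $0\le l\le3$ and $t\le\tau$,*
$$|\Phi_t^{(l)}(\nu)[\mu]|\lesssim\Psi(\nu)^{p_0}|\mu|^l,$$
$$|\Phi_t^{(l)}(\nu)[\mu]-\Phi_t^{(l)}(\nu')[\mu]|\lesssim\{\Psi(\nu)+\Psi(\nu')\}^{p_0}|\mu|^l\|\nu-\nu'\|.$$
*Moreover, $\Phi_t^{(1)}(\nu)[\mu]=\Phi_t(\nu)\int\ell_t(z;\nu)\,d\mu(z)$, where*
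$$\ell_t((y,j);\nu)=\frac{(1-j)1\{y<t\}}{\nu^1(y)}-\int_{s<y\wedge t}\frac{\nu_0(ds)}{\bar\nu(s)\nu^1(s)}.$$
*Finally, let $a,a'\in\mathcal A$, and compute $\int a\,dF$, $e_a$ and $\langle a,a'\rangle$ from a probability measure $\nu$ in place of $H_x$. As $\|\nu-H_x\|\to0$, they converge to their values at $H_x$, uniformly in the case of $e_a$.*

*Proof.* Differentiation under the integral gives
$$L_t^{(l)}(\nu)[\mu]=(-1)^l\,l!\int_0^1\!\!\int_{s<t}\Big\{\frac{(\mu^r)^l\,d\nu_0}{(\nu^r)^{l+1}}-\frac{(\mu^r)^{l-1}\,d\mu_0}{(\nu^r)^l}\Big\}dr,\tag{A.3}$$
where the second term is absent for $l=0$. We have $\nu^r\ge\nu\{\infty\}$, $\|\mu^r\|_{BV}\lesssim|\mu|$ and $\sup|\nu^r-\nu'^r|\le3\|\nu-\nu'\|$. Bound a change of denominator in supremum norm, and a change of the integrator $\nu_0$ by (A.1). This proves both inequalities for $L_t^{(l)}$. They carry over to $\Phi_t^{(l)}$, which is $\Phi_t$ times a polynomial in these derivatives, because $\Phi_t\le\Psi^2$.

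The formula for $\ell_t$ follows from (A.3) and $\int_0^1(\nu^r)^{-2}dr=1/(\bar\nu\nu^1)$.

For the last assertion, apply the same two bounds successively to $W$, $q_a$, $\int_{s<y}q_a\,d\Gamma$ and $e_a$. Each has bounded $BV$ norm and changes by $O(\|\nu-H_x\|)$ in supremum norm. One more application gives the convergence of the integrals in (3.1). □

In particular, $m_a(u)=\int a\,dF(\cdot|u)$ is continuous at $x$, and so is $\eta$. We abbreviate $\ell_t(z)=\ell_t(z;H_x)$. Fubini's theorem gives $\xi_a(z)=\int a(t)\ell_t(z)\,dF(t)$.

**Lemma A.2.** *Let $a,a'\in\mathcal A$, and take expectations given $X=x$.*

1. *$E(\xi_a|Y)=0$, $E\xi_a\xi_{a'}=\int q_aq_{a'}\,d\Gamma$ and $Ee_a\xi_{a'}=0$. Formula (3.1) holds, and*
$$\langle a,a'\rangle=\operatorname{Cov}(a(Y),a'(Y))+\int_{s<\tau}\operatorname{Cov}(a(Y),a'(Y)|Y>s)\,\bar F(s)\,d(1/\bar G)(s).\tag{A.4}$$
2. *$E\{e_a(Y,1)|Z\}=e_a(Z)$.*
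3. *$E\Phi_t^{(2)}(H_x)[\iota_Z]=2W(t)\Gamma(t)$, and $z\mapsto\Phi_t^{(2)}(H_x)[\iota_z]$ has $BV$ norm bounded uniformly in $t\le\tau$.*

*Proof.* We use the identities
$$\bar H\,d\Gamma=dH_0/H^1,\qquad\bar G\,d\Gamma=dG/H^1,\qquad\bar F\,d\Gamma=d(1/\bar G).$$
Write $q=q_a$ and $I(y)=\int_{s<y}q\,d\Gamma$.

1. Given $Y=y$, both terms of $\xi_a$ have mean $\int_{s<y}q\,dG/H^1$. Next,
$$E\xi_a^2=\int q^2\frac{\bar H}{H^1}d\Gamma-2\int qI\bar H\,d\Gamma+\Big\{2\int qI\bar H\,d\Gamma+\int q^2\frac{\Delta H_0}{H^1}d\Gamma\Big\}=\int q^2d\Gamma,$$
where the braces contain $EI(T)^2$. Polarization gives $E\xi_a\xi_{a'}$. Also,
$$E\{\delta a'(T)W(T)\xi_a\}=-\int a'I\,dF=-\int q_aq_{a'}\,d\Gamma.$$
This gives the orthogonality and (3.1). Formula (A.4) follows from $\int aa'W\,dF=\int aa'\,dF+\int q_{aa'}\,d(1/\bar G)$.

2. Only $Z=(s,0)$ with $s\le\tau$ needs checking. By Fubini's theorem,
$$\int_{y>s}I\,dF=\bar F(s)I(s)+\int_{y>s}a(y)\{W(y)-W(s)\}\,dF(y).$$
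Hence $E\{a(Y)W(Y)-I(Y)|Y>s\}=W(s)q(s)/\bar F(s)-I(s)=\xi_a(s,0)$.

3. We have $\Phi_t^{(2)}[\iota_z]=W(t)\{\ell_t(z)^2+L_t^{(2)}[\iota_z]\}$. The second moment calculation in part 1, with $q(s)=1\{s<t\}$, gives $E\ell_t^2=\Gamma(t)$. By (A.3), for $z=(y,j)$,
$$L_t^{(2)}[\iota_z]=2\int_0^1\Big\{\int_{s<y\wedge t}\frac{dH_0}{(H^r)^3}-(1-j)1\{y<t\}\frac{r\bar H(y)}{H^r(y)^3}\Big\}dr.$$
This has bounded $BV$ norm, as does $\ell_t$. Its mean is
$$\int_{s<t}\int_0^1\frac{2(1-r)\bar H}{(H^r)^3}\,dr\,dH_0=\int_{s<t}\frac{dH_0}{\bar HH^1}=\Gamma(t).\qquad\square$$

From now on Assumption 3.1 is in force, and $M=N_0f(x)$.

**Lemma A.3.** *Let $|u-x|\le Rh$ and $\pi_j=w_j(u)\iota_{Z_j}$. Let $\hat\nu$ be the sum of $K_0(0)\iota_\infty$ and of $n-2$ terms with distinct indices $j$, each term being either $\pi_j$ or $E\pi_j$. There is a variable $\Theta$, depending only on $\hat\nu$, such that*
$$\big|\Phi_t^{(l)}((\hat\nu+\pi)/M)[\mu]-\Phi_t^{(l)}(H_x)[\mu]\big|\le\Theta|\mu|^l$$
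*for all $l\le3$, $t\le\tau$, all $\mu$ and all positive measures $\pi$ of mass at most $\sup K_0$. For every $p\ge1$, $E\Theta^p\to0$, uniformly in $u$ and in the choice of terms.*

*Proof.* By Lemma A.1 we may take for $\Theta$ a constant multiple of
$$\Psi(\hat\nu/M)^{p_0}\,(\|\hat\nu/M-H_x\|+1/M).$$
By A1 and A3, $\|E\hat\nu/M-H_x\|\to0$. The mass that $\hat\nu/M$ gives to any set has variance $O(1/M)$. The finite bracketing argument of the Glivenko–Cantelli theorem, applied to $H_x$, now gives $\|\hat\nu/M-H_x\|\to0$ in probability.

This norm is at most $\Psi(\hat\nu/M)$, so it remains to bound all moments of $\Psi(\hat\nu/M)$. Bernstein's inequality bounds those of $|\hat\nu|/M$. It also gives $P(\hat\nu\{\infty\}<c_1M)\le e^{-c_2M}$ for some $c_1,c_2>0$ and large $n$. Since $\hat\nu\{\infty\}\ge K_0(0)$ always,
$$E(M/\hat\nu\{\infty\})^p\le c_1^{-p}+(M/K_0(0))^pe^{-c_2M}=O(1).\qquad\square$$

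The next lemma is the main step. It controls the effect of deleting one observation, and so needs no uniform rate for $\hat G$.

**Lemma A.4.** *Let $a\in\mathcal A$. Let $k_n$ be functions supported in $\{|v|\le R\}$ that converge uniformly to a bounded function $k$. Put $\bar k_n=k_n^{[h_0/h]}$ and*
$$S_n=\sum_ik_n(v_i)\{\delta_ia(T_i)\hat W_i-m_a(X_i)\},\qquad\lambda_i=k_n(v_i)e_a(Z_i)-(k_n-\bar k_n)(v_i)\xi_a(Z_i).$$
*Then $\operatorname{Var}(S_n-\sum_i\lambda_i)=o(N)$. Moreover, $N^{-1/2}(S_n-ES_n)$ is asymptotically normal with mean zero and variance*
$$f(x)\Big\{\langle a,a\rangle\int k^2+\int q_a^2\,d\Gamma\int(k-k^{[c]})^2\Big\}.$$
*If $c=0$, one may replace $\lambda_i$ by $k(v_i)e_a(Z_i)$.*

*Proof.* Let $\mathcal R=S_n-\sum_i\lambda_i$. Let $\mathcal R'$ and $\hat W_i'$ be computed without the first observation, with the same bandwidths. The Efron–Stein inequality [4, Theorem 3.1] and symmetry give
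$$\operatorname{Var}\mathcal R\le nE(\mathcal R-\mathcal R')^2.$$
We have $\mathcal R-\mathcal R'=\mathcal R_1+\mathcal R_2$, where
$$\mathcal R_1=k_n(v_1)\big[\delta_1a(T_1)\{\hat W_1-W(T_1)\}-m_a(X_1)+m_a(x)\big],$$
$$\mathcal R_2=\sum_{i\ge2}k_n(v_i)\delta_ia(T_i)(\hat W_i-\hat W_i')-\bar k_n(v_1)\xi_a(Z_1).$$
By (A.2), Lemma A.3 and continuity of $m_a$, we have $E\mathcal R_1^2=o(h^d)$.

For $\mathcal R_2$, condition on $(X_1,Z_1)$. Put $w_i=w_1(X_i)$, $\beta_i=|k_n(v_i)|w_i$ and $p_n=|k_n|^{[h_0/h]}(v_1)$. Then $p_n\lesssim1$ and $\sum_{i\ge2}E\beta_i\lesssim Mp_n$. All bounds below are uniform in $(X_1,Z_1)$.

For $|v_i|\le R$ and $T_i\le\tau$, integrate $\Phi^{(1)}$ along the segment that adds $w_i\iota_{Z_1}$. Scale invariance and Lemma A.3 give
$$\hat W_i-\hat W_i'=\frac{w_i}M\{W(T_i)\ell_{T_i}(Z_1)+O(\Theta_i)\},\qquad E(\Theta_i^4|X_i,Z_i)=o(1).$$

The leading terms contribute a sum of conditionally independent variables. By (A.1),
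$$\int a(t)W(t)\ell_t(z)\,dH_1(t|u)\to\xi_a(z)\quad\text{as }u\to x,$$
uniformly in $z$. This sum therefore has conditional mean $\bar k_n(v_1)\xi_a(Z_1)+o(p_n)$. Its conditional variance is $O(p_n/M)=o(p_n)$.

For the error terms, two applications of the Cauchy–Schwarz inequality give
$$E\Big(\sum_i\beta_i\Theta_i\Big)^2\le\sum_iE\Big[\beta_i\,E(\Theta_i^4|X_i,Z_i)^{1/2}\,E\Big\{\Big(\sum_j\beta_j\Big)^2\Big|X_i,Z_i\Big\}^{1/2}\Big]=o(M^2p_n),$$
because the last factor is $O(M)$.

Thus $E(\mathcal R_2^2|X_1,Z_1)=o(p_n)$. The variable $p_n$ vanishes unless $X_1$ is within $R(h+h_0)$ of $x$, where $f$ is bounded. Hence $Ep_n\lesssim h^d\int|k_n|$, and $\operatorname{Var}\mathcal R=o(N)$.

The $\lambda_i$ are i.i.d. and uniformly bounded, with $E\lambda_i=O(h^d)$. Plancherel's theorem and dominated convergence give $\bar k_n\to k^{[c]}$ in $L^2$; for $c=\infty$ we use the Riemann–Lebesgue lemma. By (A.1), the second moments of $(e_a,\xi_a)$ given $X=u$ are continuous at $x$. Lemma A.2 then shows that $h^{-d}\operatorname{Var}\lambda_1$ tends to the stated variance, and Lindeberg's theorem applies. If $c=0$, the same calculation gives $E\{\lambda_1-k(v_1)e_a(Z_1)\}^2=o(h^d)$. □

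**Proof of Theorem 3.1.** Lemmas A.1 and A.3 show that, uniformly in $|u-x|\le Rh$, $D_n(u)\to0$ and $E(|\hat Y_1^*|\,|X_1=u)=O(1)$. In particular, $d_n\to0$.

Put $\mathbf v=(1,v^T)^T$ and $\alpha=(\beta_0-\eta(x),\,h\{\beta_1-\nabla\psi(x)\}^T)^T$, and define
$$r_n(v)=\psi(x+hv)-\psi(x)-hv^T\nabla\psi(x),\qquad\Delta_\alpha(v)=\alpha^T\mathbf v-r_n(v).$$
The argument of $g^{-1}$ in (2.3) is $\eta(X_i)+\Delta_\alpha(v_i)$. On $\{|v|\le R\}$, the supremum norm and the Lipschitz constant of $\Delta_\alpha$ are $O(|\alpha|+\varepsilon_n)$.

Let $\rho(z)=1/\{g'(\mu)V(\mu)\}$ at $\mu=g^{-1}(z)$, and $\rho_0=\rho(\eta(x))$. The derivative of $Q(g^{-1}(z),y)$ in $z$ is $\{y-g^{-1}(z)\}\rho(z)$. As $|\alpha|+\varepsilon_n+h\to0$, the mean value theorem shows that its value for observation $i$ is
$$\{\hat Y_i^*-m(X_i)\}\{\rho(\eta(X_i))+\rho'(\eta(x))\Delta_\alpha(v_i)\}-\frac{\rho_0}{g'}\Delta_\alpha(v_i)+o(1)(1+|\hat Y_i^*|)|\Delta_\alpha(v_i)|.$$

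Consider the two signed measures
$$N^{-1}\sum_iK(v_i)\{\hat Y_i^*-m(X_i)\}\iota_{v_i},\qquad N^{-1}\sum_iK(v_i)\iota_{v_i}-f(x)K(v)\,dv.$$
Both have total variation $O_p(1)$. Their integrals of any fixed continuous function tend to zero in probability, by Lemma A.4 and $d_n\to0$ for the first and by Chebyshev's inequality for the second. By the Arzelà–Ascoli theorem, the convergence is uniform over functions with supremum norm and Lipschitz constant at most one.

Consequently, the gradient of (2.3) in $\alpha$, divided by $N$, is
$$\mathcal U_n(\alpha)=\mathcal U_n^0-\frac{\rho_0f(x)}{g'}\Big\{S\alpha-\int K\mathbf v\,r_n\Big\}+o_p(1)(|\alpha|+\varepsilon_n),\tag{A.5}$$
uniformly on any ball about zero whose radius tends to zero in probability. Here $S=\int K\mathbf v\mathbf v^T$ is positive definite, $\rho_0/g'>0$, and
$$\mathcal U_n^0=N^{-1}\sum_iK(v_i)\mathbf v_i\,\rho(\eta(X_i))\{\hat Y_i^*-m(X_i)\}.$$
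By Lemma A.4, $\mathcal U_n^0=O_p(N^{-1/2}+d_n)$. Its first coordinate $\mathcal U_{n,0}^0$ has mean $\rho_0f(x)\bar D_n+o(d_n)$, and
$$N^{1/2}(\mathcal U_{n,0}^0-E\mathcal U_{n,0}^0)\xrightarrow{d}\mathcal N(0,\rho_0^2f(x)\mathcal V_c).$$

Take a large constant $c_3$. By (A.5), with probability tending to one, $\alpha^T\mathcal U_n(\alpha)<0$ on the sphere $|\alpha|=c_3(|\mathcal U_n^0|+\varepsilon_n+N^{-1/2})$. The criterion then has a local maximizer inside this sphere. By concavity, every global maximizer lies inside it and solves $\mathcal U_n(\alpha)=0$.

As $K$ is even, the first row of $S$ is $(1,0,\dots,0)$ and $\int Kr_n=B_n$. The first coordinate of (A.5) therefore gives
$$\hat\eta(x)-\eta(x)=B_n+\frac{g'}{\rho_0f(x)}\mathcal U_{n,0}^0+o_p(1)(N^{-1/2}+\varepsilon_n+d_n).\tag{A.6}$$
This proves the theorem. □

**Proof of Proposition 3.1.** Let $\bar\pi=E\pi_j$ and $\nu_u=\bar\pi/|\bar\pi|$. Put $\hat W(t)=\Phi_t(K_0(0)\iota_\infty+\sum_{j\ge2}\pi_j)$. By (A.2),
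$$D_n(u)=\int\phi(t)\{\Phi_t(\nu_u)-\Phi_t(H_u)\}\,dH_1(t|u)-A_n(u),\tag{A.7}$$
where
$$A_n(u)=\int\phi(t)\{\Phi_t(\nu_u)-E\hat W(t)\}\,dH_1(t|u).$$
To prove uniformity, we let $u$ run through an arbitrary sequence with $|u-x|\le Rh$.

*The smoothing term.* The integral in (A.7) equals $\int\xi^{(n)}\,d(\nu_u-H_u)$, where
$$\xi^{(n)}(z)=\int_0^1\!\!\int\phi(t)\,\Phi_t^{(1)}(H_u+\lambda(\nu_u-H_u))[\iota_z]\,dH_1(t|u)\,d\lambda.$$
By Lemma A.1 and (A.1), the $\xi^{(n)}$ have bounded $BV$ norms and converge uniformly to $\xi_\phi$.

Let $\mathcal K$ be the completion of the signed measures for $\|\cdot\|$. By (A.1), the $\xi^{(n)}$ define uniformly bounded linear functionals on $\mathcal K$. They converge to the functional defined by $\xi_\phi$ on a dense subspace, and hence everywhere.

By Assumption 3.2, $u\mapsto H_u$ is twice continuously differentiable in $\mathcal K$, so $\bar\xi$ is twice continuously differentiable. Taylor's formula and the evenness of $K_0$ give, in $\mathcal K$,
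$$\frac{\nu_u-H_u}{h_0^2}\to\int K_0(w)\Big\{\tfrac12w^T\nabla^2H_x\,w+\frac{w^T\nabla f(x)\;w^T\nabla H_x}{f(x)}\Big\}dw.$$
The integral in (A.7) is therefore $b_1h_0^2+o(h_0^2)$.

*Part 1.* We replace $\bar\pi$ by $\pi_j$ one index at a time, as in Lindeberg's method. For $2\le j\le n$, put
$$\hat\nu_j=K_0(0)\iota_\infty+\sum_{2\le i<j}\pi_i+(n-j)\bar\pi.$$
Then
$$E\hat W(t)-\Phi_t(K_0(0)\iota_\infty+(n-1)\bar\pi)=\sum_{j=2}^nE\{\Phi_t(\hat\nu_j+\pi_j)-\Phi_t(\hat\nu_j+\bar\pi)\}.$$
Expand each summand in the direction $\pi_j-\bar\pi$, which is centred and independent of $\hat\nu_j$. The linear term has mean zero. Since $E|\pi_j-\bar\pi|^l=O(h_0^d)$ for $l=2,3$, Lemma A.3 shows that the summand equals
$$\frac1{2M^2}\big\{E\Phi_t^{(2)}(H_x)[\pi_j-\bar\pi]+o(h_0^d)\big\}+O(h_0^d/M^3).$$
Dropping $\bar\pi$ from the quadratic form changes its mean by $O(h_0^{2d})$. By part 3 of Lemma A.2 and (A.1),
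$$E\Phi_t^{(2)}(H_x)[\pi_j]=h_0^df(x)\Big\{2W(t)\Gamma(t)\int K_0^2+o(1)\Big\}.$$
The sum over $j$ is thus $M^{-1}\{W(t)\Gamma(t)\int K_0^2+o(1)\}$.

On the other hand, $\ell_t(\infty)=-\Gamma(t)$, so Lemma A.1 gives
$$\Phi_t(K_0(0)\iota_\infty+(n-1)\bar\pi)-\Phi_t(\nu_u)=-M^{-1}\{K_0(0)W(t)\Gamma(t)+o(1)\}.$$
Hence $\Phi_t(\nu_u)-E\hat W(t)=M^{-1}\{\kappa W(t)\Gamma(t)+o(1)\}$, uniformly in $t\le\tau$. Part 1 follows from (A.1) and $\int\phi\,\Gamma\,dF=\int q_\phi\,d\Gamma$.

*Part 2.* Rescale the weights so that $w_j\in\{0,1\}$, and write $\nu=\nu_u$. Put
$$p=P(w_j=1)\sim h_0^df(x)/K_0(0),\qquad\mathcal Y(s)=\sum_{j\ge2}w_j1\{T_j>s\},\qquad dJ=d\nu_0/\bar\nu.$$
Telescoping the product gives
$$\hat W(t)=1+\sum_{j\ge2}w_j(1-\delta_j)1\{T_j<t\}\frac{\hat W(T_j)}{1+\mathcal Y(T_j)}.$$

Fix $j$ and $s$. The value of $\hat W(s)/\{1+\mathcal Y(s)\}$ on $\{w_j=1,T_j=s\}$ and the value of $\hat W(s)/\mathcal Y(s)$ on $\{w_j=1,T_j>s\}$ are the same function $P_j(s)$ of the other observations. Indeed, in both cases subject $j$ is at risk at all times before $s$, and the two denominators agree. The $j$th summand therefore has mean
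$$\int_{s<t}EP_j(s)\,p\,\nu_0(ds)=\int_{s<t}E\Big[w_j1\{T_j>s\}\frac{\hat W(s)}{\mathcal Y(s)}\Big]dJ(s).$$
Summing over $j$ yields
$$E\hat W(t)=1+\int_{s<t}E[\hat W(s)1\{\mathcal Y(s)>0\}]\,dJ(s).$$
Subtract this from $\Phi_t(\nu)=1+\int_{s<t}\Phi_s(\nu)\,dJ(s)$ and iterate the resulting linear equation. We obtain the exact formula
$$\Phi_t(\nu)-E\hat W(t)=\int_{s<t}\Big\{\prod_{s<s'<t}(1+dJ(s'))\Big\}E[\hat W(s)1\{\mathcal Y(s)=0\}]\,dJ(s).\tag{A.8}$$

The product lies between $1$ and $1/\bar\nu(\tau)$. Since $1\le\hat W(s)\le1+\sum_{j\ge2}w_j$,
$$\{1-p\bar\nu(s)\}^{n-1}\le E[\hat W(s)1\{\mathcal Y(s)=0\}]\le(1+np)\{1-p\bar\nu(\tau)\}^{n-2}.$$
As $np\bar\nu(\tau)\sim\Lambda_n\to\infty$, the upper bound on $|A_n(u)|$ follows.

Under (T), formula (A.8) shows that $A_n(u)$ has the sign of $\phi$ and that, for every $\epsilon>0$,
$$|A_n(u)|\ge\{1-p\bar\nu(\tau-\epsilon)\}^{n-1}\int|\phi(t)|\,\nu_0((\tau-\epsilon,t))\,dH_1(t|u).$$
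By (A.1), the integral converges to a limit that is at least $\bar H(\tau)\int_{(\tau-\epsilon,\tau)}|q_\phi|\,dH_0>0$. Thus
$$\liminf\Lambda_n^{-1}\log|A_n(u)|\ge-\bar H(\tau-\epsilon)/\bar H(\tau).$$
Letting $\epsilon\to0$ completes the proof. □

**Proof of Theorem 3.2.** Assumption 3.3 and Taylor's formula give $\varepsilon_n=O_p(h^2)$ and $B_n=B(x,\theta_*)+o_p(h^2)$. Insert these and part 1 of Proposition 3.1 in Theorem 3.1. □

**Proof of Theorem 3.3.** If $c>0$, then $N^{1/2}/N_0\to0$. Along a subsequence on which $N^{1/2}h_0^2$ converges, Theorem 3.2 gives a normal limit with variance $g'^2\mathcal V_c/f(x)$. By Remark 3.1, this excludes (3.2).

If $c=0$, then $N^{1/2}h_0^2\to0$, and the left side of (3.2) equals
$$\zeta_n-\{g'\kappa b_2+o_p(1)\}N^{1/2}/N_0+o_p(1).$$
Suppose that $\kappa b_2\ne0$. If $N^{1/2}/N_0\to0$, we get (3.2). Otherwise, along a subsequence, the expression either diverges or has a normal limit with nonzero mean. This proves part 1.

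In part 2, Proposition 3.1 gives $N^{1/2}d_n\to0$, and Theorem 3.1 applies.

In part 3, $A_n$ has constant sign, so $d_n\le|\bar D_n|+O(h_0^2)$. Moreover,
$$N^{1/2}|\bar D_n|\ge N^{1/2}e^{-(1+o(1))\Lambda_n}-O(1)\to\infty.$$
The term $g'\bar D_n$ therefore dominates the expansion in Theorem 3.1. □

**Proof of Theorem 3.4.** Let $\mathbf e=(e_\phi,e_{\phi^2})^T$, and let $\Sigma$ be its covariance matrix given $X=x$. By (A.4) and Assumption 3.4, $\Sigma$ is positive definite. In particular, $\langle\chi,\chi\rangle>0$.

*The limit law.* The proof of Proposition 3.1, apart from its lower bound, uses only that $\phi\in\mathcal A$. It therefore applies to $\phi^2$ as well. The synthetic versions of $\phi$ and $\phi^2$ thus both have bias $o(N^{-1/2})$, uniformly in the window.

The proof of Theorem 3.1 gives $\sup_{|u-x|\le Rh}|\hat m(u)-m(u)|=O_p(N^{-1/2})$. Since $U'$ is continuous, uniformly in the window,
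$$U(\hat m(u))-\hat U'\hat m(u)=U(m(u))-\hat U'm(u)+o_p(N^{-1/2}).$$
By (2.1), $U(m(u))=m_{\phi^2}(u)$. Apply Lemma A.4 to $\phi$ and $\phi^2$, and use $\hat U'\to U'(m(x))$ in probability. The ratio in (3.3) is then
$$\frac1{Nf(x)}\sum_i\big[K(v_i)e_\chi(Z_i)-E\{K(v_i)e_\chi(Z_i)\}\big]+o_p(N^{-1/2}).$$

The Nadaraya–Watson estimator of $H_x$ is consistent in $\|\cdot\|$, by the argument in Lemma A.3. So $\hat\gamma\to\gamma$ in probability, by Lemma A.1 and bilinearity. Together with (A.6), this gives
$$N^{1/2}\{\check\eta(x)-\eta(x)-B(x,\theta_*)\}=\frac{g'}{f(x)\sqrt N}\sum_i\big[K(v_i)\mathbf l^T\mathbf e(Z_i)-E\{K(v_i)\mathbf l^T\mathbf e(Z_i)\}\big]+o_p(1),\tag{A.9}$$
where $\mathbf l=(1+\gamma U'(m(x)),-\gamma)^T$. Since $\mathbf l^T\Sigma\mathbf l=\langle\phi-\gamma\chi,\phi-\gamma\chi\rangle=\sigma_V^2$, the limit law follows.

Let $\mathbf J=(1,U'(m(x)))^T$. The vector $\mathbf l$ minimizes $\mathbf l^T\Sigma\mathbf l$ subject to $\mathbf l^T\mathbf J=1$, and hence $\sigma_V^{-2}=\mathbf J^T\Sigma^{-1}\mathbf J$.

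*The local alternatives.* Let $\mathbf e^u$ and $\Sigma(u)$ be computed at $u$ in place of $x$. By Lemma A.1, they converge to $\mathbf e$ and $\Sigma$ as $u\to x$. On the support of $k((\cdot-x)/h)$, put
$$m_n(u)=g^{-1}\{\eta(u)+N^{-1/2}k((u-x)/h)\},\qquad\mathbf t(u)=\Sigma(u)^{-1}\begin{pmatrix}m_n(u)-m(u)\\U(m_n(u))-U(m(u))\end{pmatrix},$$
$$dF_n(y|u)=\{1+\mathbf t(u)^T\mathbf e^u(y,1)\}\,dF(y|u).$$
Leave $F$ unchanged elsewhere, and keep $f$ and $G$. Uniformly in $u$,
$$\mathbf t(u)=N^{-1/2}k((u-x)/h)\{\Sigma^{-1}\mathbf J/g'+o(1)\}.$$
By Lemma A.2, $\mathbf e^u(Y,1)$ is centred given $X=u$. It is also bounded, so $F_n(\cdot|u)$ is a distribution function for large $n$. This defines $P_{n,k}$.

By part 2 of Lemma A.2, the likelihood ratio of one observation is $1+\mathbf t(X)^T\mathbf e^X(Z)$. By parts 1 and 2, the conditional mean of $(\phi(Y),\phi(Y)^2)^T$ changes by
$$E\{\mathbf e^u(Z)\mathbf e^u(Y,1)^T|X=u\}\,\mathbf t(u)=\Sigma(u)\mathbf t(u).$$
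The new first two moments are therefore exactly $m_n(u)$ and $U(m_n(u))$, so (2.1) is preserved.

*Regularity and the bound.* The variables $\mathbf t(X_i)^T\mathbf e^{X_i}(Z_i)$ are centred and uniformly $O(N^{-1/2})$. Expanding the logarithm shows that, under the original law, the log-likelihood ratio of the sample is
$$\frac1{g'\sqrt N}\sum_i\big[k(v_i)\mathbf J^T\Sigma^{-1}\mathbf e(Z_i)-E\{k(v_i)\mathbf J^T\Sigma^{-1}\mathbf e(Z_i)\}\big]-\frac12\|k\|_I^2+o_p(1),$$
where $\|k\|_I^2=f(x)\int k^2/(g'^2\sigma_V^2)$. The first term is linear in $k$ and asymptotically $\mathcal N(0,\|k\|_I^2)$, so the experiment is locally asymptotically normal.

This term and (A.9) are jointly asymptotically normal, with covariance $\mathbf l^T\mathbf J\int Kk=\int Kk$. Le Cam's third lemma shows that $\check\eta(x)$ is regular.

We now use the convolution theorem [24, Theorem 3.11.2]. It concerns a locally asymptotically normal experiment indexed by a linear subspace of a Hilbert space, and a parameter whose normalized shift converges to a continuous linear functional. It states that the limit law of any regular estimator has a centred normal convolution factor, whose variance is the squared norm of that functional. Here the functional is $k\mapsto\int Kk$. Smooth compactly supported functions are dense in $L^2$, so its squared norm for $\|\cdot\|_I$ is $g'^2\sigma_V^2\int K^2/f(x)$. □

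**Proof of Proposition 3.2.** All moments are taken given $X=x$. The third moment condition says that $\operatorname{Cov}(\phi(Y),\chi(Y))=0$. By (A.4), it suffices to show that $\operatorname{Cov}(\phi(Y),\chi(Y)|Y>s)\ge0$, with strict inequality on the set in the statement. The covariance is zero if $\phi(Y)$ is degenerate given $Y>s$, or if $P(Y\le s)=0$, so we exclude these cases.

Put $P=\phi(Y)-\phi(s)$. Then $P\ge0$ on $\{Y>s\}$ and $P\le0$ on $\{Y\le s\}$. Let $\mu_l=E(P^l|Y>s)$. The least squares slope of $P^2$ on $P$ given $Y>s$ satisfies
$$\beta=\frac{\mu_3-\mu_1\mu_2}{\mu_2-\mu_1^2}\ge\frac{\mu_2}{\mu_1}>0,$$
because $\mu_1\mu_3\ge\mu_2^2$.

Decompose $\operatorname{Cov}(P,P^2-\beta P)$ according to whether $Y>s$.

- The covariance within $\{Y>s\}$ is zero, by the definition of $\beta$.
- The covariance within $\{Y\le s\}$ is nonpositive, because $p^2-\beta p$ is strictly decreasing for $p\le0$. It is negative if $P$ is nondegenerate there.
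- The covariance between the two groups is nonpositive. Indeed, $P$ has the larger mean on $\{Y>s\}$, while $E(P^2-\beta P|Y>s)\le0\le E(P^2-\beta P|Y\le s)$.

The unconditional slope $\bar\beta$ of $P^2$ on $P$ therefore satisfies $\bar\beta\le\beta$, strictly on the set in the statement. As $\chi(Y)$ is a monic quadratic in $P$ that is uncorrelated with $P$, it equals $P^2-\bar\beta P$ up to a constant. Hence
$$\operatorname{Cov}(\phi(Y),\chi(Y)|Y>s)=(\beta-\bar\beta)\operatorname{Var}(P|Y>s),$$
which proves the claim. □

## References

[1] Abrevaya, J., Hsu, Y.-C. and Lieli, R. P. (2015). Estimating conditional average treatment effects. *J. Bus. Econom. Statist.* **33**, 485–505.

[2] Ausset, G., Clémençon, S. and Portier, F. (2019). Empirical risk minimization under random censorship: theory and practice. arXiv:1906.01908.

[3] Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

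[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Cattaneo, M. D. and Jansson, M. (2018). Kernel-based semiparametric estimators: small bandwidth asymptotics and bootstrap consistency. *Econometrica* **86**, 955–995.

[6] Crowder, M. (1987). On linear and quadratic estimating functions. *Biometrika* **74**, 591–597.

[7] El Ghouch, A. and Van Keilegom, I. (2008). Nonparametric regression with dependent censored data. *Scand. J. Stat.* **35**, 228–247.

[8] Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90**, 141–150.

[9] Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Ann. Statist.* **37**, 4153–4183.

[10] Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, Amsterdam.

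[11] Godambe, V. P. and Thompson, M. E. (1989). An extension of quasi-likelihood estimation. *J. Statist. Plann. Inference* **22**, 137–152.

[12] Hirano, K., Imbens, G. W. and Ridder, G. (2003). Efficient estimation of average treatment effects using the estimated propensity score. *Econometrica* **71**, 1161–1189.

[13] Hjort, N. L. and Glad, I. K. (1995). Nonparametric density estimation with a parametric start. *Ann. Statist.* **23**, 882–904.

[14] Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right censored data. *Ann. Statist.* **9**, 1276–1288.

[15] Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. *Econometrica* **91**, 2187–2217.

[16] Lopez, O. (2011). Nonparametric estimation of the multivariate distribution function in a censored regression model with applications. *Comm. Statist. Theory Methods* **40**, 2639–2660.

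[17] Overgaard, M. (2024). A comparison of Kaplan–Meier-based inverse probability of censoring weighted regression methods. arXiv:2412.07495.

[18] Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. *Int. J. Biostat.* **3**, Article 4.

[19] Sandqvist, O. L. (2026). A doubly robust learner for regression and inference with right-censored outcomes. arXiv:2411.04909.

[20] Stute, W. (1994). The bias of Kaplan–Meier integrals. *Scand. J. Stat.* **21**, 475–484.

[21] Stute, W. (1995). The central limit theorem under random censorship. *Ann. Statist.* **23**, 422–439.

[22] Talamakrouni, M., El Ghouch, A. and Van Keilegom, I. (2015). Guided censored regression. *Scand. J. Stat.* **42**, 214–233.

[23] Talamakrouni, M., El Ghouch, A. and Van Keilegom, I. (2017). Parametrically guided local quasi-likelihood with censored data. *Electron. J. Stat.* **11**, 2773–2799.

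[24] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[25] Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61**, 439–447.

[26] Zhou, N. and Zhu, L. (2020). On IPW-based estimation of conditional average treatment effect. arXiv:2009.10898.
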